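# The Exact Abundance Threshold of Simplex Volume Minimization for Mixtures of $k$ Endmembers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum volume enclosing simplex (MVES) can recover $N$ endmembers without pure pixels. Lin, Ma, Li, Chi and Ambikapathi proved this for data containing suitable two-endmember mixtures, and asked about mixtures of three or more. Suppose that every set of $k$ endmembers has a pixel mixing only those endmembers, with all $k$ abundances at least $\beta$. The known purity condition then guarantees recovery only for $\beta>2/N$. We prove that the true threshold is exactly $\beta=1/(N-1)$ whenever $N\ge\kappa k$, where $\kappa$ is an absolute constant, and for $k=2$ whenever $N\ge10$. Counterexamples show that no smaller $\beta$ suffices, and that the statement fails for $k>\lceil N/3\rceil$. As a consequence, for large $k$, the $k$-endmember version of the assumption of Lin et al. guarantees recovery if and only if $N>(k+1)^2/4$.

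## 1 Introduction

Blind hyperspectral unmixing (HU) seeks the spectra of the materials in a scene, called endmembers, from pixels that mix them. Craig's criterion [2] estimates the endmembers by the vertices of the MVES of the pixels. Lin et al. [1] showed that this estimate is exact when the uniform pixel purity level $\gamma$ exceeds $1/\sqrt{N-1}$. Fu et al. [5] reached the same conclusion from the sufficiently scattered condition of [4], and the two hypotheses were later shown to be equivalent [6].

To our knowledge, this remains the weakest general sufficient condition published for MVES. It also underlies the guarantees for inscribed ellipsoids [7], dual simplices [8] and noisy data [9]. The facet-based condition of [10] covers other data sets, but for a different criterion. In the opposite direction, Klee [11] showed that the facet centroids of an MVES lie in the convex hull of the data. The same centroid test is used in [12] as a necessary condition for sufficient scattering.

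Since $\gamma$ is hard to read off from the pixels, [1] also gives an explicit condition. For $N\ge4$, it is enough that each pair of endmembers has two pixels mixing only that pair, one dominated by each member. Section 3.3 of [1] asks whether pairs can be replaced by three or more endmembers. This raises two questions. How many endmembers may be mixed, and how unbalanced may the mixtures be?

We answer the first question up to a constant factor, and the second exactly within the resulting range. Klee's necessary condition turns out to set the threshold, and the data we cover can have the smallest $\gamma$ compatible with identifiability. The proof therefore cannot use the inscribed ball. It combines a determinant inequality of Schinzel [13] with random sums of the facet inequalities of a competing simplex.

Section 2 states the problem, Section 3 gives the results, Section 4 proves them, and Section 5 concludes.

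*Notations:* $[N]=\{1,\dots,N\}$; $\|\cdot\|$ is the Euclidean norm; $x^\pm=\max\{\pm x,0\}$, taken entrywise; $\mathbf 1$ is the all-one vector and $\mathbf 1_I$ the indicator of $I$; $e_i$ is a unit vector; $\operatorname{avg}_j$ means $\frac1N\sum_{j=1}^N$. Constants in $O(\cdot)$ are absolute.

## 2 Problem Statement

### 2.1 Preliminaries

**Fact 1** (Klee [11]). *If $\mathcal T$ is a minimum volume simplex enclosing a convex body, then the centroid of every facet of $\mathcal T$ lies in the body.*

**Fact 2** (Schinzel [13]). *Let $|x|_S=\max\{\mathbf 1^Tx^+,\mathbf 1^Tx^-\}$. A real square matrix with columns $x_j$ has determinant at most $\prod_j|x_j|_S$ in absolute value.*

We write $\phi(p)=p-1-\ln p\ge0$. The ratio $\phi(1+x)/x^2=\int_0^1\frac{u\,du}{1+ux}$ decreases in $x$. Hence
$$\tfrac12x^2\le\phi(1-x)<x^2\quad(0<x\le\tfrac12),\qquad \phi(1+x)\ge\tfrac14x^2\quad(-1<x\le1).\tag{1}$$

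### 2.2 Blind HU Problem Setup

The model is that of [1]. The pixels are $x_n=As_n$, $n=1,\dots,L$, where $A$ has full column rank. The abundance vectors lie in $\mathcal T_e=\operatorname{conv}\{e_1,\dots,e_N\}$ and span $\mathbb R^N$. Put $\mathcal S_L=\{s_1,\dots,s_L\}$ and $\mathcal K=\operatorname{conv}\mathcal S_L$.

By [1, Proposition 1], MVES recovers the endmembers exactly and uniquely if and only if $\mathsf{MVES}(\mathcal S_L)=\{\mathcal T_e\}$. We then call the data *identifiable*. The uniform pixel purity level is
$$\gamma=\sup\{r\le1\mid\mathcal R(r)\subseteq\mathcal K\},\qquad\mathcal R(r)=\{s\in\mathcal T_e\mid\|s\|\le r\}.$$
For $N\ge3$, the condition $\gamma>1/\sqrt{N-1}$ implies identifiability [1, Theorem 2].

### 2.3 Determinant Form of MVES

Call $y\in\mathbb R^N$ *valid* if $y^Ts\ge0$ on $\mathcal K$. Sums of valid vectors are valid. Call an $N\times N$ matrix $Q$ *feasible* if its rows are valid and each column sums to one.

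The simplices in $\operatorname{aff}\mathcal T_e$ that enclose $\mathcal K$ have vertex matrices $Q^{-1}$ with $Q$ feasible and nonsingular. Their volumes are $\operatorname{vol}(\mathcal T_e)/|\det Q|$; cf. [3, 5]. Thus the data are identifiable if and only if every feasible $Q$ with $|\det Q|\ge1$ is a permutation matrix.

## 3 Main Results

### 3.1 A Face-Wise Abundance Measure

**Definition 1.** The *$k$th abundance level* $\beta_k$ is the largest $\beta>0$ with the following property: for every $k$-element set $I\subseteq[N]$, some $s\in\mathcal K$ is supported on $I$ and has $s_j\ge\beta$ for all $j\in I$. If there is no such $\beta$, set $\beta_k=0$.

Always $\beta_k\le1/k$, and $\beta_k$ can be computed by $\binom Nk$ linear programs. The conditions $\beta_k\ge1/(N-1)$ connect two familiar ones: $k=1$ is the pure-pixel assumption, and $k=N-1$ is Klee's necessary condition. From now on, $2\le k\le N-1$.

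We first determine what the purity level can certify. The next statement extends [1, Theorem 4].

**Proposition 1.** *Let $1/N<\beta\le1/k$. The minimum of $\gamma$ over data with $\beta_k\ge\beta$ is*
$$\Gamma(\beta)=\sqrt{\frac1N+\frac{(N\beta-1)^2}{N(N-1)}}.$$
*In particular, $\beta_k\ge\beta$ forces $\gamma>1/\sqrt{N-1}$ if and only if $\beta>2/N$.*

### 3.2 The Identifiability Threshold

The first theorem limits any improvement on $2/N$.

**Theorem 1.** *There are non-identifiable data with $\beta_k\ge\beta$ in each of the following cases:*

*(a) $\beta<1/(N-1)$;*

*(b) $\beta=1/(N-1)$ and $k>\lceil N/3\rceil$;*

*(c) $\beta=1/k$ and $k\ge N/2$.*

Our main result attains the limit in (a) exactly, and the limit in (b) up to a constant factor.

**Theorem 2.** *There is an absolute constant $\kappa$ such that, if $N\ge\kappa k$ and $\beta_k\ge1/(N-1)$, then $\mathsf{MVES}(\mathcal S_L)=\{\mathcal T_e\}$.*

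By Fact 1 and Proposition 1 with $k=N-1$, all identifiable data satisfy
$$\gamma^2\ge\frac1N+\frac1{N(N-1)^3}.$$
Proposition 1 also shows that Theorem 2 covers data attaining this bound. For such data, the largest centered ball in $\mathcal K$ has radius $N-1$ times smaller than the ball required in [1].

Our constant $\kappa$ is very large. For pairs, a direct argument gives a small range.

**Proposition 2.** *If $N\ge10$ and $\beta_2\ge1/(N-1)$, then $\mathsf{MVES}(\mathcal S_L)=\{\mathcal T_e\}$.*

Thus one pixel per edge suffices, in place of the two in [1, Corollary 1]. Its coefficient may lie anywhere in $[\frac1{N-1},1-\frac1{N-1}]$, and no larger symmetric interval works.

### 3.3 Further Discussion

The assumption of [1] involves no abundance threshold, and it has a direct analogue for every $k$.

**Assumption 1.** For every $k$-element set $I\subseteq[N]$ and every $i\in I$, some abundance vector $s\in\mathcal S_L$ vanishes outside $I$ and satisfies $s_i\ge s_j$ for all $j$.

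For $k=2$ and strict dominance, this is [1, Assumption 1].

**Corollary 1.** *Let $\mu=\lfloor(k+1)^2/4\rfloor$.*

*(a) If $N\le\mu$, Assumption 1 does not imply identifiability, even with strict dominance.*

*(b) If $k\ge4\kappa$ and $N\ge\mu+1$, Assumption 1 implies identifiability.*

*(c) For $k=3$, Assumption 1 implies identifiability if and only if $N\ge7$.*

Dominance alone therefore allows mixtures of about $2\sqrt N$ endmembers, and no more.

We leave open the best value of $\kappa$, the cases $5\le N\le9$ of Proposition 2, and the exact threshold in Corollary 1 for intermediate $k$.

## 4 Proof of the Main Results

Let $\ell(y)$ denote the $k$th smallest entry of $y$. The proofs use a dual description of $\beta_k$.

**Lemma 1.** *Let $0<\beta\le1/k$. Then $\beta_k\ge\beta$ if and only if every valid $y$ satisfies*
$$\beta\sum_j(\ell(y)-y_j)^+\le\ell(y).\tag{2}$$
*In that case $\ell(y)\ge0$, so every valid vector has fewer than $k$ negative entries.*

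*Proof.* Let $\mathcal F_I$ consist of the $s\in\mathcal T_e$ supported on $I$ with $s_j\ge\beta$ on $I$. By the separation theorem, $\mathcal F_I$ meets $\mathcal K$ if and only if, for every valid $y$,
$$\max_{s\in\mathcal F_I}y^Ts=\beta\sum_{j\in I}y_j+(1-k\beta)\max_{j\in I}y_j\ge0.$$
This maximum is smallest when $I$ indexes the $k$ smallest entries of $y$. It then equals the right side of (2) minus the left side. ∎

### 4.1 Proof of Proposition 1

Let $s\in\mathcal T_e$ have all entries at most $\beta$. For valid $y$, inequality (2) gives
$$y^Ts\ge\ell(y)-\sum_js_j(\ell(y)-y_j)^+\ge0.\tag{3}$$
Hence $s\in\mathcal K$. By [1, Lemma 6], the maximum of any one coordinate on $\mathcal R(r)$ is $\big(1+\sqrt{(N-1)(Nr^2-1)}\big)/N$. This equals $\beta$ at $r=\Gamma(\beta)$, so $\gamma\ge\Gamma(\beta)$.

For equality, take one pixel for each $I$. If $1\notin I$, use $\mathbf 1_I/k$. If $1\in I$, put $s_1=\beta$ and divide the rest equally over $I\setminus\{1\}$. Then $\beta_k\ge\beta$ and $s_1\le\beta$ on $\mathcal K$, so $\gamma\le\Gamma(\beta)$.

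Finally, (3) shows that any pixels with $\beta_k>1/N$ span $\mathbb R^N$. This verifies the rank assumption here and in the next subsection. ∎

### 4.2 Proof of Theorem 1

(a) We may assume $\beta>1/N$. The data just constructed have $s_1<1/(N-1)$ on $\mathcal K$. Thus $\mathcal K$ misses the centroid $(\mathbf 1-e_N)/(N-1)$, and Fact 1 applies.

(b) Let $\tau$ be a permutation of $[N]$ whose cycles have length $3$, except for at most one of length $4$ or $5$. A set containing no pair $\{a,\tau(a)\}$ has at most $\lceil N/3\rceil$ elements. So each $k$-element set $I$ contains such a pair. Assign to $I$ the pixel
$$s=\frac{\mathbf 1_I+(N-1-k)e_{\tau(a)}}{N-1}.$$
These pixels give $\beta_k\ge1/(N-1)$.

Define $\Pi$ by $(\Pi s)_r=s_{\tau(r)}$, and put
$$E=\mathbf 1\mathbf 1^T-(N-1)\Pi-I_N,\qquad Q=I_N+tE.$$
The columns of $Q$ sum to one, and
$$(Qs)_r=(1-t)s_r+t\big(1-(N-1)s_{\tau(r)}\big).$$
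For $r\ne a$ and $0\le t\le1$, both terms are nonnegative. For $r=a$, the sum is positive when $t$ is small, because $s_a>0$. Hence $Q$ is feasible for small $t>0$.

Since $\operatorname{tr}\Pi=\operatorname{tr}\Pi^2=0$, we have $\operatorname{tr}E=0$ and $\operatorname{tr}E^2=-N(N-1)$. Therefore $\det Q=1+\frac12N(N-1)t^2+o(t^2)>1$ for small $t>0$.

(c) Take the pixels $\mathbf 1_I/k$. The matrix $Q=(\mathbf 1\mathbf 1^T-kI_N)/(N-k)$ is feasible and is not a permutation. It has $|\det Q|=(k/(N-k))^{N-1}\ge1$. ∎

### 4.3 Proof of Theorem 2

Let $Q$ be feasible with $|\det Q|\ge1$. Denote its rows by $y^r$ and its columns by $v_j$, and put $n_j=\mathbf 1^Tv_j^-$. Inequality (2) holds with $\beta=1/(N-1)$. The proof has four steps, and the first two do not use $N\ge\kappa k$.

*Step 1: We shift the rows.* For $c\in\mathbb R^N$, define
$$C=\mathbf 1^Tc,\quad p_j=\mathbf 1^T(v_j-c)^+,\quad\nu_j=\mathbf 1^T(v_j-c)^-,\quad\sigma=(N-1)C-\sum_j\nu_j.$$
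Then
$$p_j=1-C+\nu_j,\qquad\sum_j(p_j-1)=-C-\sigma.\tag{4}$$
The matrix $Q-c\mathbf 1^T=(I_N-c\mathbf 1^T)Q$ has determinant $(1-C)\det Q$. If $C<1$, Fact 2 gives $1-C\le\prod_jp_j$. Taking logarithms and using (4), we get
$$\sigma+\sum_j\phi(p_j)\le\phi(1-C)\qquad\text{whenever }C<1.\tag{5}$$

Call $c$ *admissible* if $0\le c_r\le\ell(y^r)$ for all $r$ and $\sigma\ge0$. By (2), the choice $c_r=\ell(y^r)$ is admissible.

If an admissible $c$ has $C=0$, then $Q\ge0$. Each column then has norm at most one, with equality only for a unit vector. By Hadamard's inequality, $Q$ is a permutation. It remains to rule out $C>0$.

*Step 2: We locate the large entries when $c$ is admissible and $0<C\le1/4$.* Let $\pi(r)$ be the position of a largest entry of row $r$, and set
$$\Omega=\sum_r\sum_{j\ne\pi(r)}(Q_{rj}-c_r)^+.$$
We claim that
$$\Omega<C.\tag{6}$$

Raise each $c_r$ continuously to the second largest entry of its row. Throughout this process,
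$$\sigma=\sum_r\sum_{j\ne\pi(r)}\min\{Q_{rj},c_r\}.$$
Thus $\sigma$ grows at least as fast as $\mathbf 1^Tc$, and its total growth is $\Omega$. If $\Omega\ge C$, stop when $\sigma$ has grown by $C$. The shift then has sum at most $2C$, so (5) and (1) give
$$C\le\phi(1-2C)<4C^2\le C.$$
This contradiction proves (6).

Return to the original $c$. Every column has $p_j\ge1-C>\Omega$, so every $j$ lies in the image of $\pi$. Reordering the rows, we may assume $\pi(r)=r$.

*Step 3: We rule out $0<C\le1/4$.* From now on, $c_r=\ell(y^r)$. By (5) and (1), $\sum_j\phi(p_j)<C^2$. Hence every $p_j<2$, and
$$\sum_j(p_j-1)^2<4C^2.\tag{7}$$

Let $w_j$ be $v_j$ with its diagonal entry replaced by zero, and let $\Omega_j$ be the contribution of column $j$ to $\Omega$. Then
$$\delta_j:=\mathbf 1^Tw_j=(1-p_j)-c_j+\Omega_j.$$
By (6) and (7), $\|\delta\|\le4C$.

Also $\nu_j\le n_j+\theta_j$, where $\theta_j$ is the sum of $c_r$ over the rows with $Q_{rj}<c_r$. Each row has fewer than $k$ such entries, so $\sum_j\theta_j<kC$.

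Discard the following columns:

- those with $|\delta_j|>12C/\sqrt N$, at most $N/8$ in number;
- those with more than $8k$ negative entries, at most $N/8$;
- those with $\nu_j<C/2$, fewer than $16$ by (4) and (7);
- those with $\theta_j>C/4$, fewer than $4k$.

For large $\kappa$, at least $N/2$ columns remain. Each has $n_j\ge C/4$, and its negative entries are off the diagonal. Hence, again for large $\kappa$,
$$\|w_j\|\ge\frac{C}{4\sqrt{8k}}\ge2|\delta_j|.$$

Let $z$ be the sum of a uniformly random subset of the rows. Given that row $j$ is omitted, $2z_j=\delta_j+X$, where $X$ is the sum of the entries of $w_j$ with independent random signs. We have $\mathbb EX^2=\|w_j\|^2$ and $\mathbb EX^4\le3\|w_j\|^4$. The Paley–Zygmund inequality and symmetry give
$$\Pr(X<-\|w_j\|/2)\ge3/32.$$
Thus $z$ has at least $3N/128\ge k$ negative entries in expectation. Since $z$ is valid, this contradicts Lemma 1.

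*Step 4: We prove that $C\le1/4$.* The idea is to pass from the sum of all rows to single rows by repeated halving.

For an integer $t\ge0$, put $q=2^{-t}$. Place each row index independently in $R'$, in $R''$, or in neither, with probabilities $q/2$, $q/2$ and $1-q$. Let $R=R'\cup R''$. Let $z,z',z''$ be the sums of the rows in $R,R',R''$, and write
$$\ell=\ell(z),\qquad d=\ell(z')+\ell(z'').$$
Both $z$ and $\mathbf 1-z$ are valid, so $0\le\ell\le1$. Define
$$C_t=\frac{\mathbb E\ell}q,\qquad D_t=\frac{\mathbb E(d-\ell)^+}q,$$
$$P_j=\frac{\mathbb E(z_j-\ell)^+}q,\qquad V_j=\frac{\mathbb E(\ell-z_j)^+}q,\qquad\tilde P_j=\frac{\mathbb E(z_j-\max\{\ell,d\})^+}q.$$

We have $\mathbb Ez_j=q$, and (2) implies $\sum_j(z_j-\ell)^+\le\sum_jz_j$. Hence
$$P_j-V_j=1-C_t,\qquad\operatorname{avg}_jP_j\le1.\tag{8}$$
At least $N-2k\ge N/2$ entries of $z$ are at least $d$. Therefore $g_j=P_j-\tilde P_j$ satisfies
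$$0\le g_j\le D_t,\qquad D_t/2\le\operatorname{avg}_jg_j\le1.\tag{9}$$
Since $\mathbb Ed=qC_{t+1}$, we also have
$$C_0=1,\qquad C_{t+1}\le C_t+D_t\le C_t+2.\tag{10}$$

The following analogue of the bound in Step 1 is proved in the Appendix.

**Lemma 2.** *There is an absolute constant $K$ such that the following holds for $N\ge4k$. First, $\operatorname{avg}_j\|v_j\|\le K$. Second, if $t\ge2$ and $q\ge1/(2N)$, then, with $\varepsilon_t=K2^{-t/40}$,*
$$|\det Q|\le\exp(\varepsilon_tN)\prod_jf_j,\qquad f_j=\max\{\tilde P_j,V_j\}+\eta_j,\tag{11}$$
*for some $\eta_j\ge0$ with $\operatorname{avg}_j\eta_j\le\varepsilon_t$.*

Fix an absolute constant $t_0\ge2$ such that $\varepsilon:=\varepsilon_{t_0}\le10^{-5}$ and $\sum_{t\ge t_0}16\varepsilon_t\le1/16$. For large $\kappa$, Lemma 2 applies at $t_0$.

We first show that $C_{t_0}\le1/16$. Since $\sum_j\Pr(z_j<\ell)<k$, Markov's inequality gives at least $N/4$ columns with
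$$\Pr(z_j<\ell)\le4/\kappa,\qquad\|v_j\|\le4K,\qquad\eta_j\le4\varepsilon.$$
We have $\mathbb Ez_j^2\le1+\|v_j\|^2$. For these columns, the Cauchy–Schwarz inequality therefore gives
$$V_j\le2^{t_0}(2+4K)\sqrt{4/\kappa}\le\varepsilon,$$
provided $\kappa$ is large enough. By (8), $C_{t_0}\le1+\varepsilon$. It follows that $f_j\le P_j+\varepsilon+\eta_j$ for every $j$, so $\operatorname{avg}_jf_j\le1+2\varepsilon$.

If $C_{t_0}>1/16$, the selected columns have $f_j\le15/16+6\varepsilon\le31/32$. Using $\ln f=f-1-\phi(f)$ in (11), we obtain
$$\tfrac1N\ln|\det Q|\le3\varepsilon-\tfrac14\phi(31/32)<0,$$
a contradiction. Hence $C_{t_0}\le1/16$.

Now suppose that $t\ge t_0$, $q\ge1/(2N)$ and $C_t\le1/2$. By (8) and $g_j\le2$,
$$\max\{\tilde P_j,V_j\}=P_j-\min\{g_j,1-C_t\}\le P_j-g_j/4.$$
By (8) and (9), $\operatorname{avg}_jf_j\le1-D_t/8+\varepsilon_t$. Since $|\det Q|\ge1$, inequality (11) forces $D_t\le16\varepsilon_t$.

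Induction with (10) gives $C_t\le1/8$ at the first $t$ with $q<1/(2N)$. At that $t$, the events $R=\{r\}$ give
$$qC_t=\mathbb E\ell\ge q(1-q)^{N-1}C\ge qC/2.$$
Thus $C\le1/4$. Step 3 now forces $C=0$, and by Step 1, $Q$ is a permutation. ∎

### 4.4 Proof of Proposition 2

We keep the notation of Steps 1 and 2 above, and put $a=N-2\ge8$. Each row has at most one negative entry. Let $c_r$ be its magnitude divided by $a$, or zero if there is none. By (2), $c$ is admissible, and
$$\nu_j=\frac{a+1}an_j,\qquad S:=\sum_jn_j=aC.$$
We must rule out $C>0$.

*Step 1: We derive inequalities from the edges.* Let $R_i$ be the set of rows that are negative in column $i$. These sets are disjoint. For $i\ne j$, put $G_{ij}=\sum_{r\in R_i}Q_{rj}\ge0$.

The point $s\in\mathcal K$ on the edge $\{i,j\}$ gives $s_jG_{ij}\ge s_in_i$ and $s_iG_{ji}\ge s_jn_j$. Hence
$$G_{ij}G_{ji}\ge n_in_j,\qquad\text{and}\qquad G_{ij}\ge n_i\ \text{ or }\ G_{ji}\ge n_j.\tag{12}$$

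Also $\sum_{i\ne j}G_{ij}\le1+n_j$ for each $j$. Multiply this by $n_j$, sum over $j$, and apply the AM–GM inequality to each pair. This gives $S^2\le S+2\sum_jn_j^2$. If all $n_j>0$, multiplying by $1/n_j$ instead gives $N(N-1)\le\sum_j(1+1/n_j)$. Consequently,
$$\max_jn_j\ge(S-1)/2,\qquad\min_jn_j\le1/a.\tag{13}$$

*Step 2: We rule out $0<C\le1/4$.* Here $\phi(1-C)\le16\phi(3/4)C^2<0.61C^2$. By (5) and (1), at most four columns have $\nu_j\le C/2$. We can therefore choose six columns with $n_j\ge4C/9$.

Of their 15 pairs, at most six have $j\in R_i$ or $i\in R_j$. Label any other pair so that $G_{ij}\ge n_i$. The entries $(r,j)$ with $r\in R_i$ are off the diagonal, and they contribute at least $n_i-n_i/a\ge7C/18$ to $\Omega$. Different pairs use different entries, so $\Omega>C$. This contradicts (6).

*Step 3: We rule out $C>1/4$.* By (4) and (13),
$$\max_jp_j\ge u(C):=\tfrac7{16}+\tfrac72C>1.$$
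Let $F(C)=\phi(u(C))-\phi(1-C)$. Its derivative $\frac72(1-1/u(C))-C/(1-C)$ is concave and is positive at $1/4$. Hence the minimum of $F$ on $[1/4,0.85]$ is attained at an endpoint. Since $F(1/4)>0.002$ and $F(0.85)>0.13$, inequality (5) rules out this interval.

For $C>0.85$, let $i$ minimize $n_i$. Subtract column $i$ of $Q$ from the other columns, and add all other rows to the last row, which becomes $e_i^T$. Expanding along that row and applying Fact 2 gives
$$1\le\prod_{j\ne i}|v_j-v_i|_S\le\prod_{j\ne i}(p_j+\nu_i).$$
Taking logarithms and using (4) and (13), we obtain
$$\sum_{j\ne i}\phi(p_j+\nu_i)\le a\nu_i\le9/8.$$
But the largest term on the left is at least $\phi(u(0.85))>1.18$. ∎

### 4.5 Proof of Corollary 1

(a) Let $m=\lfloor(k+1)/2\rfloor$, so that $m(k+1-m)=\mu$. Since $N\le\mu$, we can choose $b<k+1-m$ with $mb>N-1$. Put $y=\mathbf 1-b\mathbf 1_{[m]}$.

For each $(I,i)$, take the uniform vector on $\{i\}\cup(I\setminus[m])$. Its total weight on $[m]$ is at most $1/(k+1-m)$, so $y^Ts>0$. This inequality survives a small perturbation within $I$ that makes $i$ strictly dominant. Add pixels near $e_N$ to obtain full rank.

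Then $y$ is valid, but $y^T(\mathbf 1-e_N)=N-1-mb<0$. By Fact 1, the data are not identifiable.

(b) Let $y$ be valid, with entries sorted increasingly, so that $\ell=\ell(y)=y_k$. The pixel for $I=[k]$ and $i=1$ gives
$$y_1+\sum_{j=2}^ky_j^+\ge0.\tag{14}$$
If $y\ge0$, then $\sum_j(\ell-y_j)^+\le k\ell\le\mu\ell$.

Otherwise $y$ has $m$ negative entries, with $1\le m<k$. By (14), each is at least $-T$, where $T=\sum_{j=m+1}^ky_j\le(k-m)\ell$. Hence
$$\sum_j(\ell-y_j)^+\le k\ell+(m-1)T\le m(k+1-m)\ell\le\mu\ell.$$
Lemma 1 gives $\beta_k\ge1/\mu\ge1/(N-1)$. Since $N\ge k^2/4\ge\kappa k$, Theorem 2 applies.

(c) For $N\le6$, use the data of Theorem 1(c). Let $N\ge7$. We claim that $\mathcal K$ contains every $s\in\mathcal T_e$ with
$$s_i\le1/3,\qquad s_i+s_j\le1/2\qquad\text{for all }i\ne j.\tag{15}$$
Take a sorted valid $y$. If $y_2\ge0$, then (14) gives $\sum_j(\ell-y_j)^+\le3\ell$. If $y_2<0$, it gives $\ell-y_j\le2\ell$ for $j=1,2$. In both cases the first inequality of (3) yields $y^Ts\ge0$, which proves the claim.

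On $\mathcal R(1/\sqrt{N-1})$ we have $\|s-\mathbf 1/N\|^2\le1/(N(N-1))$. The Cauchy–Schwarz inequality in the hyperplane $\mathbf 1^\perp$ then gives $s_i\le2/N$ and $s_i+s_j\le(2+\sqrt2)/N$. So (15) holds strictly there, and by compactness it holds on $\mathcal R(r)$ for some larger $r$. Thus $\gamma>1/\sqrt{N-1}$, and [1, Theorem 2] applies. ∎

## 5 Conclusion

The two-endmember guarantee of [1] extends to mixtures of a fixed fraction of all the endmembers. In that range, the abundance level that guarantees recovery is exactly $1/(N-1)$, the value forced by Klee's condition. This level no longer suffices once more than about a third of the endmembers are mixed, and no level suffices once half of them are.

## Appendix: Proof of Lemma 2

*Step 1: We bound the first moments.* We have $|z_j|\le2(z_j-\ell)^++2\ell-z_j$. By (8) and (10), for every $t\ge0$,
$$\operatorname{avg}_j\mathbb E|z_j|\le2q(1+C_t)\le4(t+1)q.\tag{16}$$

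*Step 2: We bound the small entries.* We use a standard symmetrization and blocking argument. Let $m=2^u$ with $u\ge1$, and sample the rows at rate $1/m$. Subtracting an independent copy of $z_j$ and applying Khintchine's inequality gives
$$\mathbb E\Big(\sum_r\xi_rQ_{rj}^2\Big)^{1/2}=O(\mathbb E|z_j|),\tag{17}$$
where the $\xi_r\in\{0,1\}$ are independent with mean $\frac2m(1-\frac1m)\ge\frac1m$.

For $m=2$, the left side is at least $\|v_j\|/2$ by convexity of the norm. With (16), this proves $\operatorname{avg}_j\|v_j\|=O(1)$.

For general $m$, sort the entries of $v_j$ by decreasing magnitude and cut them into blocks of length $m$. Let $\alpha_i$ be the smallest magnitude in the $i$th full block. Each full block contains an index with $\xi_r=1$ with probability at least $1/2$. By convexity again, the left side of (17) is at least $\|\alpha\|/2$.

Let $\hat v_j$ be $v_j$ with its first block set to zero. Then $\|\hat v_j\|\le\sqrt m\,\|\alpha\|$, so (16) gives
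$$\operatorname{avg}_j\|\hat v_j\|=O(u/\sqrt m).\tag{18}$$

*Step 3: We bound the large entries.* Return to the rate $q=2^{-t}$ of the lemma, and take $m=2^{\lceil t/8\rceil}$. Note that $mq\le1/2$.

Put $h_r=\operatorname{avg}_j|Q_{rj}|$, so that $\|h\|\le\operatorname{avg}_j\|v_j\|=O(1)$. Call row $r$ *heavy* if $h_r>q^{1/4}$. Since $q\ge1/(2N)$, the number $H$ of heavy rows satisfies
$$H=O(q^{-1/2})=O(Nq^{1/2}).\tag{19}$$

Every valid $y$ has $\ell(y)\le2\operatorname{avg}_j|y_j|$. Consider any of the sums $z,z',z''$ with row $r$ left out. The result is independent of where $r$ is placed, and it equals the full sum on the event $r\notin R$, which has probability at least $1/2$. By (16), its average absolute entry has expectation $O(tq)$. Thus, if $r$ is not heavy,
$$\mathbb E[\ell+d\mid r\in R]\le4h_r+O(tq)=O(q^{1/4}).\tag{20}$$

Let $B_j$ be the set of non-heavy indices in the first block of $v_j$. Let $b_j$ agree with $v_j$ on $B_j$ and vanish elsewhere. The events $\mathcal E_r=\{R\cap B_j=\{r\}\}$, for $r\in B_j$, are disjoint. Each has probability between $q(1-mq)$ and $q$.

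On $\mathcal E_r$ we have $z_j=Q_{rj}+\zeta_j$, where $\zeta_j$ is the sum over $R\setminus B_j$. The variable $\zeta_j$ is independent of $R\cap B_j$, which is empty with probability at least $1/2$. Hence $\mathbb E|\zeta_j|\le2\mathbb E|z_j|$. Moreover, on $\mathcal E_r$,
$$(z_j-\max\{\ell,d\})^+\ge Q_{rj}^+-|\zeta_j|-\ell-d,\qquad(\ell-z_j)^+\ge Q_{rj}^--|\zeta_j|.$$
Take expectations over $\mathcal E_r$, sum over $r\in B_j$, and use (20). This gives
$$(1-mq)|b_j|_S\le\max\{\tilde P_j,V_j\}+2m\,\mathbb E|z_j|+O(mq^{1/4}).$$
Since $|b_j|_S\le m\|v_j\|$, we conclude that
$$|b_j|_S\le\max\{\tilde P_j,V_j\}+\eta_j',\qquad\eta_j'\ge0,\quad\operatorname{avg}_j\eta_j'=O(q^{1/8}).\tag{21}$$

*Step 4: We combine the two bounds.* Multiply the heavy rows of $Q$ by $q$. The resulting matrix has determinant $q^H\det Q$. Its columns are $b_j+\omega_j$, where $\|\omega_j\|\le\|\hat v_j\|+q\|v_j\|$. By (18),
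$$\operatorname{avg}_j\|\omega_j\|=O(tq^{1/16}).$$

Expand this determinant multilinearly, and consider the term that uses $\omega_j$ for $j\in J$ and $b_j$ for $j\notin J$. By the Cauchy–Binet formula and Fact 2, the latter columns span a parallelotope of volume at most $\binom N{|J|}^{1/2}\prod_{j\notin J}|b_j|_S$. The absolute value of the term is at most this volume times $\prod_{j\in J}\|\omega_j\|$.

For any $\lambda>0$, we have $\binom N{|J|}\le(1+\lambda^2)^N\lambda^{-2|J|}$. Summing over $J$ gives
$$|\det Q|\le q^{-H}(1+\lambda^2)^{N/2}\prod_j\Big(|b_j|_S+\frac{\|\omega_j\|}\lambda\Big).$$

Take $\lambda=q^{1/40}$ and $\eta_j=\eta_j'+\|\omega_j\|/\lambda$. Then $\operatorname{avg}_j\eta_j=O(q^{1/40})$. By (19), the prefactor is $\exp(O(Nq^{1/40}))$. Together with (21), this proves (11). ∎
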